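# A Short Proof of the Characterization of Perfect Functional Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional representation of $(X,Y)$ is a random variable $Z$ that is independent of $X$ and, together with $X$, determines $Y$. It is perfect when $I(Y;Z)=H(Y|X)$. Coban, Shkel, and Telatar proved that a singular channel on finite alphabets has a perfect representation exactly when its matrix can be reduced to the all-ones column by three kinds of column operations. We give a short, self-contained proof of this theorem. The columns are drawn as rectangles that tile $\mathcal X\times[0,1)$. Undoing an operation cuts one rectangle or glues two, and every such tiling yields a perfect representation because independent random variables stay independent when conditioned on a rectangle. The same picture gives short proofs of their linear programming criterion and their reordering lemma.

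## I. Introduction

Every pair $(X,Y)$ of finite random variables has a functional representation [1]: on a suitable probability space there are a random variable $Z$ and a function $g$ with

$$Z \text{ independent of } X,\qquad Y=g(X,Z). \tag{1}$$

Expanding $I(X,Y;Z)$ in two ways and using (1) gives

$$I(Y;Z)+I(X;Z|Y)=H(Y|X). \tag{2}$$

So $I(Y;Z)$ is at most $H(Y|X)$, and it reaches this value exactly when $X-Y-Z$ is a Markov chain. Such a representation is called *perfect*.

Li and El Gamal [2] showed that the gap $I(X;Z|Y)$ can always be kept below $\log(I(X;Y)+1)+4$. Sriramu and Wagner [3] showed that the asymptotic redundancy of channel synthesis depends on whether the channel is singular. Coban, Shkel, and Telatar [4, Theorem 1] determined when the gap can be made zero on finite alphabets: the channel matrix must be singular and reducible to the all-ones column by certain splits and merges. They also derived a linear program from this theorem, by way of a reordering lemma whose formalization is discussed in [5]. Flamich, Hill, Alajaji, and Linder [6, Proposition 6] gave a convex hull criterion for a more general notion of perfection. Their criterion recovers the linear program, but it does not involve the column operations.

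This paper gives a simpler proof of [4, Theorem 1]. In [4], sufficiency is proved by carrying a perfect representation through the operations. Each of three operations needs its own new random variables, and each time the channel law, the independence, and the Markov chain must be checked again. We carry a tiling by rectangles instead. Its preservation takes one cut or one union, and a representation is built only once, at the end. For necessity we keep the plan of [4], which is to split each output according to the representation, and we reduce its justification to one identity.

The ingredients are classical. Describing a channel by a partition of $\mathcal X\times[0,1)$ underlies the usual proof of the functional representation lemma [1], and is standard in information economics following Green and Stokey; see [7]. The use of rectangles to preserve independence is familiar from communication complexity [8]. A tiling is also equivalent to a classical model, in the sense of [9], on the hypergraph formed by the row supports. Our contribution is to use tilings as the invariant of the column operations.

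Section II fixes the definitions. Section III states the theorem and the three lemmas that make it up. Section IV treats the linear program, and Section V concludes. The whole proof of the theorem is in Appendix A, and it relies on no cited result.

## II. Preliminaries

Throughout, $X$ and $Y$ have finite supports $\mathcal X=\{1,\dots,k\}$ and $\mathcal Y=\{1,\dots,m\}$. The channel matrix $M[x,y]=p_{Y|X}(y|x)$ therefore has unit row sums and no zero column.

### A. Basic Definitions

We use the definition of [4].

**Definition 1.** The matrix $M$ is *perfectly representable* if $(X,Y)$ can be extended by a random vector $W\in\mathcal Y^k$ such that

$$W \text{ is independent of } X,\qquad Y=W_X \text{ a.s.},\qquad X-Y-W. \tag{3}$$

The condition $W_x\sim p_{Y|X=x}$, also listed in [4], follows from the first two conditions in (3). Definition 1 agrees with the notion in Section I. Indeed, such a $W$ is a perfect representation by (2). Conversely, if $Z$ is a perfect representation on any alphabet, then $W=(g(x,Z))_{x\in\mathcal X}$ is a function of $Z$ and satisfies (3).

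### B. Singular Channels

**Definition 2.** The matrix $M$ is *singular* if, within each column, all positive entries are equal.

For a nonempty $A\subseteq\mathcal X$ and $v>0$, let $(A,v)$ denote the column that equals $v$ on $A$ and zero elsewhere. We call $A$ its *pattern* and $v$ its *value*. The columns of a singular $M$ are written $(A_y,v_y)$, $y\in\mathcal Y$. The all-ones column is $\mathbf 1_k=(\mathcal X,1)$.

## III. Main Results

We first recall the operations and describe their effect on tilings. We then connect tilings with perfect representations.

### A. Four Basic Operations

The operations of [4] form two inverse pairs. The *pattern preserving split* (PPS) and *pattern preserving merge* (PPM) are

$$(A,\,v+v')\ \underset{\text{PPM}}{\overset{\text{PPS}}{\rightleftarrows}}\ (A,v),\ (A,v').$$

For disjoint nonempty $A$ and $B$, the *value preserving split* (VPS) and *value preserving merge* (VPM) are

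$$(A\cup B,\,v)\ \underset{\text{VPM}}{\overset{\text{VPS}}{\rightleftarrows}}\ (A,v),\ (B,v).$$

All other columns stay unchanged, so the result is again a singular channel matrix. Merges may act on columns in any two positions, and we disregard the order of the columns.

**Definition 3.** A singular matrix $M$ *tiles* a set $R\subseteq\mathcal X\times\mathbb R$ if there are sets $E_y\subseteq\mathbb R$, $y\in\mathcal Y$, such that

1. $E_y$ is a finite union of intervals $[a,b)$ and has length $|E_y|=v_y$;
2. the rectangles $A_y\times E_y$, $y\in\mathcal Y$, partition $R$.

**Lemma 1.** *If a singular matrix tiles $R$, then so does any matrix obtained from it by a PPS, a PPM, or a VPS.*

See Appendix A for the proof.

### B. Perfect Representability

The next two lemmas lead from tilings to representations and from representations to reductions.

**Lemma 2.** *A singular matrix that tiles $\mathcal X\times[0,1)$ is perfectly representable.*

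**Lemma 3.** *A perfectly representable matrix is singular. It can be reduced to $\mathbf 1_k$ by a sequence of PPS operations, then a sequence of VPM operations, then a sequence of PPM operations, each finite and possibly empty.*

Together, the three lemmas give the characterization. The equivalence of (a) and (b) below is [4, Theorem 1].

**Theorem 1.** *For a singular $k\times m$ channel matrix $M$, the following are equivalent.*

- *(a) $M$ is perfectly representable.*
- *(b) Some finite sequence of PPS, PPM, and VPM operations turns $M$ into $\mathbf 1_k$.*
- *(c) $M$ tiles $\mathcal X\times[0,1)$.*

The proofs of Lemmas 2 and 3 and of Theorem 1 are in Appendix A.

**Example 1.** Consider the matrices of Examples 6 and 1 in [4]:

$$M_1=\frac13\begin{bmatrix}1&1&0&0&1\\1&0&1&0&1\\0&1&0&1&1\end{bmatrix},\qquad M_2=\frac12\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix}.$$

The table shows a tiling by $M_1$. Each entry names the rectangle that covers that cell.

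| | $[0,\frac13)$ | $[\frac13,\frac23)$ | $[\frac23,1)$ |
|---|:-:|:-:|:-:|
| $x=1$ | 1 | 2 | 5 |
| $x=2$ | 1 | 3 | 5 |
| $x=3$ | 4 | 2 | 5 |

Hence $M_1$ is perfectly representable. In $M_2$, any two patterns intersect. A tiling would need three disjoint subsets of $[0,1)$ of length $1/2$ each, so $M_2$ is not perfectly representable.

Lemma 1 also yields the reordering lemma [4, Lemma 4]. The proof in [4] keeps a record of weights, partitions, and destinations of pieces of columns, and a tiling holds the same information.

**Corollary 1.** *Suppose that $N$ is obtained from a singular matrix $M$ by finitely many PPS, VPS, and PPM operations. Then, up to column order, $N$ can be obtained from $M$ by PPS operations, followed by VPS operations, followed by PPM operations.*

See Appendix B for the proof.

## IV. Algorithmic Results

Slicing a tiling at a point of $[0,1)$ gives a partition of $\mathcal X$ into patterns. This leads directly to the linear program of [4, Theorem 2]. Call $C\subseteq\mathcal Y$ an *exact cover* if every $x\in\mathcal X$ lies in $A_y$ for exactly one $y\in C$. Given weights $\lambda_C\ge0$ on the exact covers, put

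$$s_y(\lambda)=\sum_{C\ni y}\lambda_C .$$

**Corollary 2.** *A singular matrix $M$ is perfectly representable if and only if some $\lambda\ge0$ satisfies $s_y(\lambda)=v_y$ for all $y$. This holds if and only if*

$$\max\Big\{\sum_C\lambda_C\ :\ \lambda\ge0,\ \ s_y(\lambda)\le v_y\text{ for all }y\Big\}=1. \tag{4}$$

The proof, in Appendix C, does not use Corollary 1, and the patterns need not be distinct.

## V. Concluding Remarks

For singular channels on finite alphabets, perfect representability amounts to tiling $\mathcal X\times[0,1)$ by rectangles whose sides are prescribed by the columns. The characterization by operations, the reordering lemma, and the linear program all follow from cutting, gluing, and slicing rectangles. These three results are due to [4], and our contribution is their shorter proofs. We have not revisited the complexity results of that paper.

## Appendix A: Proofs for Section III (The Characterization)

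*Proof of Lemma 1.* We change only the rectangles of the columns involved.

- **VPS.** Cut $(A\cup B)\times E$ into $A\times E$ and $B\times E$.
- **PPS.** Cut $E$ at a point into parts $E'$ and $E''$ of the required lengths. Replace $A\times E$ by $A\times E'$ and $A\times E''$.
- **PPM.** Glue $A\times E'$ and $A\times E''$ into $A\times(E'\cup E'')$. The two rectangles are disjoint and $A\neq\emptyset$, so $E'\cap E''=\emptyset$ and the lengths add. ∎

*Proof of Lemma 2.* Let $U$ be uniform on $[0,1)$ and independent of $X$. Let $W_x$ be the index of the rectangle containing $(x,U)$, and set $Y=W_X$. Then $W$ is a function of $U$, so it is independent of $X$. Moreover,

$$\{Y=y\}=\{X\in A_y\}\cap\{U\in E_y\}.$$

Hence $\Pr[Y=y\mid X=x]=v_y\,\mathbb 1\{x\in A_y\}=M[x,y]$, so $(X,Y)$ has the required law. The independent variables $X$ and $U$ remain independent when conditioned on this product event. Thus $X-Y-U$, and therefore $X-Y-W$. ∎

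*Proof of Lemma 3.* Let $W$ satisfy (3). Compute $\Pr[Y=y,W=w\mid X=x]$ in two ways, first from the Markov chain and then from the other two conditions:

$$p_{W|Y}(w|y)\,M[x,y]=p_W(w)\,\mathbb 1\{w_x=y\}. \tag{5}$$

For each $y$, some $w$ has $p_{W|Y}(w|y)>0$. Then (5) shows that column $y$ is a multiple of a binary vector, so $M$ is singular.

Use PPS to split each column $y$ in the proportions $p_{W|Y}(w|y)$, omitting those that are zero. By (5), the resulting columns are exactly

$$\big(\{x:w_x=y\},\ p_W(w)\big),$$

one for each pair $(y,w)$ such that $p_W(w)>0$ and $y$ occurs in $w$. For fixed $w$, these columns have the same value and their patterns partition $\mathcal X$, so VPM merges them into $(\mathcal X,p_W(w))$. Finally, PPM merges the columns $(\mathcal X,p_W(w))$ into $(\mathcal X,1)=\mathbf 1_k$. ∎

*Proof of Theorem 1.* Lemma 3 gives (a) ⇒ (b), and Lemma 2 gives (c) ⇒ (a). For (b) ⇒ (c), run the sequence backwards, obtaining $M$ from $\mathbf 1_k$ by PPM, PPS, and VPS operations. The column $\mathbf 1_k$ tiles $\mathcal X\times[0,1)$ with a single rectangle. By Lemma 1, $M$ tiles it too. ∎

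## Appendix B: Proofs for Section III (Reordering)

*Proof of Corollary 1.* Choose pairwise disjoint half-open intervals $I_y$ of lengths $v_y$. Then $M$ tiles $R=\bigcup_y A_y\times I_y$. By Lemma 1, $N$ also tiles $R$, say with rectangles $B_j\times F_j$.

Cut the intervals $I_y$ at all endpoints of the intervals forming the $F_j$, and call the resulting half-open intervals *cells*. Each $F_j$ is a union of cells. For a cell $J\subseteq I_y$, the patterns $B_j$ with $J\subseteq F_j$ partition $A_y$, as one sees by slicing $R$ at a point of $J$. Now proceed in three stages.

1. Use PPS to split each $(A_y,v_y)$ into the columns $(A_y,|J|)$, one for each cell $J\subseteq I_y$.
2. Use VPS to split each $(A_y,|J|)$ into the columns $(B_j,|J|)$, one for each $j$ with $J\subseteq F_j$.
3. For each $j$, use PPM to merge its pieces into $(B_j,|F_j|)$, which is column $j$ of $N$. ∎

## Appendix C: Proofs for Section IV

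*Proof of Corollary 2.* Fix $x\in\mathcal X$. Row $x$ sums to one, and each exact cover contains exactly one $y$ with $x\in A_y$. Therefore, for every $\lambda$,

$$1-\sum_C\lambda_C=\sum_{y:\,x\in A_y}\big(v_y-s_y(\lambda)\big). \tag{6}$$

If $\lambda$ is feasible in (4), every term on the right is nonnegative, and each $y$ appears there for some $x$. So $\sum_C\lambda_C\le1$, with equality exactly when $s_y(\lambda)=v_y$ for all $y$. This proves the second equivalence.

For the first, we use condition (c) of Theorem 1. Given a tiling of $\mathcal X\times[0,1)$, the set $C(u)=\{y:u\in E_y\}$ is an exact cover for every $u\in[0,1)$. Taking $\lambda_C=|\{u\in[0,1):C(u)=C\}|$ gives $s_y(\lambda)=|E_y|=v_y$.

Conversely, suppose that $\lambda\ge0$ and $s_y(\lambda)=v_y$ for all $y$. By (6), the weights sum to one. Divide $[0,1)$ into half-open intervals $I_C$ of lengths $\lambda_C$, and put $E_y=\bigcup_{C\ni y}I_C$, so that $|E_y|=v_y$. A point $(x,u)$ with $u\in I_C$ lies in $A_y\times E_y$ exactly when $y\in C$ and $x\in A_y$. This holds for exactly one $y$, so the rectangles form a tiling. ∎
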